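\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\mc}{\operatorname{mc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Solution Uniqueness of $\ell_1$ Minimization over Families of Sparse Vectors: A Chromatic Law for Measurement Design and the Hardness of Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear programming decides whether one given vector is the unique solution of a basis pursuit problem. This paper studies how to design and how to verify a matrix that gives uniqueness for a whole family of vectors. Given a family of sign patterns with at most $k$ nonzero entries, join two coordinates if they have opposite signs in some pattern, and let $\chi$ be the chromatic number of this graph. We show that the least number of measurements for basis pursuit lies between $\log_3\chi$ and $O(k\log(e+\chi/k))$, whatever the ambient dimension. It is of order $\log(2\chi)$ for bounded $k$, and it equals $\log_2\chi+O(\log\log\chi)$ for $k=2$. The bounds extend to sign constraints, and to further linear inequalities that are inactive at some vector of each pattern. As a consequence, this number is NP-hard to approximate within any constant factor. For verification, we prove that for any fixed $\rho,\varepsilon\in(0,1)$ it is NP-hard to distinguish an $m$-row matrix having the null space property of order $c(\rho)m$ with constant $\rho$ from one having a null vector with all but a $\rho$ fraction of its $\ell_1$-norm on $m^\varepsilon$ coordinates. Hence the sparsity level up to which basis pursuit succeeds is NP-hard to approximate within a factor of $m^{1-\varepsilon}$.
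\end{abstract}

%-------------------------------------------------------------
\section{Introduction}

Basis pursuit (BP) recovers a sparse vector $x^*\in\R^N$ from the measurements $Ax^*\in\R^m$ by solving
\begin{equation}\label{eqn:BP}
 \min_{x\in\R^N}\ \|x\|_1\quad\text{subject to}\quad Ax=Ax^*,\quad x\in\Pcal,
\end{equation}
where the polyhedron $\Pcal$ expresses prior knowledge. Recovery succeeds exactly when $x^*$ is the unique minimizer. For an individual vector this property is well understood. It is characterized by a rank condition and a dual certificate \cite{FR,Gilbert,ZYC}. Mousavi and Shen \cite{MS} establish such conditions for all convex piecewise affine objectives and polyhedral constraints, and they verify the conditions by linear programming.

In applications, however, the matrix is fixed before the signal is known, so it must serve a whole family of vectors. This raises two questions. How few rows can such a matrix have? Can one recognize a good matrix, at least approximately?

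The first question has two classical answers. For all nonnegative $k$-sparse vectors, $2k+1$ rows suffice \cite{DT}. For all signed $k$-sparse vectors with $k\ge2$, the right order is $k\log(eN/k)$ \cite{FPRU,FR,LN}. Prior knowledge usually gives a family between these two. Model-based compressed sensing exploits such a family by changing the decoder \cite{BCDH}, while the paper \cite{Wu} keeps the $\ell_1$ decoder and fits the matrix numerically. We know of no earlier result that identifies, for an arbitrary family, the property responsible for the logarithm.

For the second question, tractable sufficient conditions are given in \cite{dAEG,JN}, and Tillmann and Pfetsch \cite{TP} prove that the null space constant is NP-hard to compute exactly. Their theorem leaves room for an efficient test that loses only a constant factor, or a square root, in the sparsity level.

This paper addresses both questions. The \emph{conflict graph} of a family of sign patterns joins two coordinates when some pattern gives them opposite signs. Let $\chi$ be its chromatic number and $k$ the largest support size.
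\begin{itemize}
\item[1)] For $\Pcal=\R^N$, the least number of rows is at least $\max\{k,\log_3\chi\}$ and at most $O(k\log(e+\chi/k))$ (Theorem~\ref{thm:law}). This determines its order for every family of bounded sparsity. For $k=2$ we also obtain the leading term $\log_2\chi$. For several structured families, including spikes whose opposite signs are separated, we determine the order for all $k$.
\item[2)] For each fixed $m\ge13$, it is NP-hard to tell whether a family of $2$-sparse patterns needs at most $m$ rows or more than $2^{m-9}$ rows (Theorem~\ref{thm:design}).
\item[3)] For $\Pcal=\R^N$ and each fixed $\varepsilon\in(0,1)$, it is NP-hard to tell whether a given matrix recovers all vectors with $\Omega(m)$ nonzero entries or fails on some vector with at most $m^\varepsilon$ nonzero entries. This holds even with an arbitrarily large constant margin in both cases (Theorem~\ref{thm:verify}). Under randomized reductions, it extends to wide matrices with $\Omega(m/\log(N/m))$ in place of $\Omega(m)$.
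\end{itemize}
These results have the following limits. When $k$ grows, the two bounds in 1) need not match, and each is attained in order. The upper bound holds for every $\Pcal$, but active constraints can invalidate the lower bound; see Section~\ref{sect:constraints}. Our designs give exact recovery, and we claim no noise bound for them that is uniform in $N$. The hardness results are worst-case statements.

The paper proceeds as follows. Section~\ref{sect:prelim} introduces conflict graphs, and Section~\ref{sect:law} proves the chromatic law. Section~\ref{sect:applications} applies it to constrained and structured problems. Sections~\ref{sect:design} and \ref{sect:verify} treat the hardness of design and of verification, and Section~\ref{sect:conclusion} concludes.

{\it Notation}. For an index set $\Scal$, we write $\Scal^c$ for its complement, $x_\Scal$ for a subvector, and $A_{\bullet\Scal}$ for a column submatrix. The range and null space of $A$ are $R(A)$ and $N(A)$, and $e_j$ is the $j$th unit vector. The sign vector $\sgn(x)$ is taken entrywise, with $\sgn(0)=0$. The chromatic and clique numbers of a graph $G$ are $\chi(G)$ and $\omega(G)$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

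%-------------------------------------------------------------
\section{Preliminary: Sign Patterns and Conflict Graphs}\label{sect:prelim}

Except in Section~\ref{sect:constraints}, we take $\Pcal=\R^N$. Let $x^*$ have support $\Scal$ and sign vector $s$. For any $h$ and all small $t>0$,
\[
 \|x^*+th\|_1-\|x^*\|_1=t\,\big(s^Th+\|h_{\Scal^c}\|_1\big).
\]
By convexity, $x^*$ is the unique minimizer of (\ref{eqn:BP}) if and only if
\begin{equation}\label{eqn:unique}
 s^Th+\|h_{\Scal^c}\|_1>0\qquad\text{for all }0\ne h\in N(A).
\end{equation}
This is the primal form of the conditions in \cite{MS,ZYC}. It depends on $x^*$ only through $s$, and when it holds we say that $A$ \emph{recovers} $s$. It forces $A_{\bullet\Scal}$ to have full column rank, and it is preserved when columns outside $\Scal$ are deleted.

For a family $\Fcal\subseteq\{-1,0,1\}^N$, let $m(\Fcal)$ be the least number of rows of a real matrix that recovers every $s\in\Fcal$. The \emph{sparsity} of $\Fcal$ is the largest support size of its members. The \emph{conflict graph} $G(\Fcal)$ has the vertex set $\{1,\ldots,N\}$, and $\{i,j\}$ is an edge if $s_is_j=-1$ for some $s\in\Fcal$. We put $\chi(\Fcal):=\chi(G(\Fcal))$.

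Let $\mu(M,k)$ be the value of $m(\Fcal)$ for the family of all patterns in $\{-1,0,1\}^M$ with at most $k$ nonzero entries. We use two known facts about this number.

\begin{lemma}\label{lem:known}
The following hold:
\begin{itemize}
\item[(i)] $\mu(M,k)\asymp k\log(eM/k)$ for $2\le k\le M$, and $\mu(M,k)=M$ for $k\ge M$;
\item[(ii)] $\mu(M,2)\le\lceil\log_2M\rceil+2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), see \cite[Chapters 9 and 10]{FR} and \cite{FPRU,LN}. For (ii), Novik \cite{Novik}, building on \cite{GH}, constructs for each $d\ge2$ a centrally symmetric $d$-polytope with $2^{d-1}+2$ vertices in which any two vertices that are not opposite span an edge. Take $d=\lceil\log_2M\rceil+2$, and let the columns of $B$ be $M$ vertices of which no two are opposite. The signed columns selected by a nonzero pattern $s$ with $|\Scal|\le2$ span a vertex or an edge. Hence they are linearly independent, and a supporting functional $u$ satisfies $(B^Tu)_\Scal=s_\Scal$ and $\|(B^Tu)_{\Scal^c}\|_\infty<1$. This implies (\ref{eqn:unique}).
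\end{proof}

%-------------------------------------------------------------
\section{The Least Number of Measurements for a Family of Sign Patterns}\label{sect:law}

Throughout this section, $\Fcal$ has sparsity $k\ge1$. We first turn a matrix into a coloring of $G(\Fcal)$, and then a coloring into a matrix.

\subsection{From a Matrix to a Coloring}

The following covering lemma is a simple form of Rogers' bound \cite{Rogers}.

\begin{lemma}\label{lem:cover}
The closed unit ball $Q$ of a normed space of dimension $r\ge1$ is covered by at most $\min\{3^r,\,2^{r+2}r^2\}$ open balls of radius one.
\end{lemma}

\begin{proof}
Take a maximal subset of $Q$ whose mutual distances are at least $\delta$. By volume comparison it has at most $(1+2/\delta)^r$ points, and each point of $Q$ is at distance less than $\delta$ from it. The choice $\delta=1$ gives the bound $3^r$, which also settles the case $r=1$.

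For $r\ge2$, let $\mathcal N$ be such a set with $\delta=1/r$. Choose $2^{r+2}r^2$ centers independently and uniformly from $2Q$. A given center is at distance less than $1-1/r$ from a given $y\in\mathcal N$ with probability $2^{-r}(1-1/r)^r\ge2^{-r-2}$. Hence the probability that some $y\in\mathcal N$ has no such center is at most $(1+2r)^re^{-r^2}<1$. For any other outcome, the open unit balls about the centers cover $Q$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $A\in\R^{m\times N}$. If every $x^*=s\in\Fcal$ is a minimizer of (\ref{eqn:BP}), unique or not, then $\chi(\Fcal)\le\min\{3^m,\,2^{m+2}m^2\}$.
\end{proposition}

\begin{proof}
Equip $R(A)$, whose dimension is between $1$ and $m$, with the norm $\|y\|_A:=\min\{\|x\|_1\,|\,Ax=y\}$. The columns $a_j$ of $A$ lie in its unit ball. Let $\{i,j\}$ be an edge of $G(\Fcal)$, and choose $s\in\Fcal$ with $s_is_j=-1$. Since $s$ is a minimizer,
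\[
 \|s\|_1=\|As\|_A\le\|a_i-a_j\|_A+\|s\|_1-2 .
\]
Thus $\|a_i-a_j\|_A\ge2$, and no open ball of radius one contains both $a_i$ and $a_j$. Color each $j$ by a ball from Lemma~\ref{lem:cover} that contains $a_j$. This is a proper coloring.
\end{proof}

\subsection{From a Coloring to a Matrix}

Let $\varphi:\{1,\ldots,N\}\to\{1,\ldots,M\}$ be a proper coloring of $G(\Fcal)$. Let $\Phi\in\{0,1\}^{M\times N}$ be the matrix that sums the entries in each color class, and put $\varphi\Fcal:=\{\sgn(\Phi s)\,|\,s\in\Fcal\}$. The next result shows that each class can be treated as one coordinate, at a cost independent of the class sizes.

\begin{proposition}\label{prop:upper}
For every proper coloring $\varphi$ of $G(\Fcal)$, we have $m(\Fcal)\le m(\varphi\Fcal)+3k$.
\end{proposition}

\begin{proof}
Renumber the coordinates so that each color class consists of consecutive integers. Let $B$ have $m(\varphi\Fcal)$ rows and recover every pattern in $\varphi\Fcal$. Define
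\[
 A:=\begin{bmatrix}B\Phi\\ V\end{bmatrix},\qquad V_{lj}:=j^{\,l},\quad l=0,\ldots,3k-1,\quad j=1,\ldots,N .
\]
Let $x^*$ have support $\Scal$ and $\sgn(x^*)\in\Fcal$. Suppose $Az=Ax^*$ and $\|z\|_1\le\|x^*\|_1$. We show that $z=x^*$.

The nonzero entries of $x^*$ in any one class have the same sign. Therefore $\sgn(\Phi x^*)\in\varphi\Fcal$, and
\[
 \|\Phi z\|_1\le\|z\|_1\le\|x^*\|_1=\|\Phi x^*\|_1 .
\]
Since $B\Phi z=B\Phi x^*$, the choice of $B$ gives $\Phi z=\Phi x^*$, and hence $\|\Phi z\|_1=\|z\|_1$. So there is no cancellation in any class sum of $z$. It follows that $z$ vanishes on each class that misses $\Scal$. On a class $c$ that meets $\Scal$, each entry of $z$ is zero or has the sign $\sigma_c:=\sgn((\Phi x^*)_c)$.

At most $k$ classes meet $\Scal$. List them from left to right, and place a half-integer between two successive ones whenever their signs $\sigma_c$ differ. Taking these points as simple roots, we obtain a polynomial $q$ of degree at most $k-1$ that has the strict sign $\sigma_c$ on each listed class. The polynomial
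\[
 p(t):=q(t)\prod_{j\in\Scal}(t-j)^2
\]
has degree at most $3k-1$. Since $Vz=Vx^*$,
\[
 \sum_{j=1}^Np(j)z_j=\sum_{j=1}^Np(j)x^*_j=0 .
\]
Every term on the left is nonnegative, and it is positive if $j\notin\Scal$ and $z_j\ne0$. Thus $z$ is supported in $\Scal$. The Vandermonde matrix $V_{\bullet\Scal}$ has full column rank, so $z=x^*$.
\end{proof}

\subsection{The Chromatic Law}

\begin{theorem}\label{thm:law}
Let $\Fcal\subseteq\{-1,0,1\}^N$ have sparsity $k\ge1$, and let $\chi=\chi(\Fcal)$.
\begin{itemize}
\item[(i)] With an absolute constant $C$,
\[
 \max\{k,\ \log_3\chi\}\ \le\ m(\Fcal)\ \le\ \mu(\chi,k)+3k\ \le\ Ck\log(e+\chi/k).
\]
\item[(ii)] If $\chi\ge2$, then $m(\Fcal)\ge\log_2\chi-2\log_2\log_2\chi-2$.
\item[(iii)] If $k\le2$, then $m(\Fcal)\le\lceil\log_2\chi\rceil+8$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $m=m(\Fcal)$. The rank condition after (\ref{eqn:unique}) gives $m\ge k$, and Proposition~\ref{prop:lower} gives $m\ge\log_3\chi$. Statement (ii) is clear if $m>\log_2\chi$. Otherwise, the same proposition yields
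\[
 \log_2\chi\le m+2+2\log_2m\le m+2+2\log_2\log_2\chi .
\]
For the upper bounds, apply Proposition~\ref{prop:upper} to a coloring with $\chi$ colors. The family $\varphi\Fcal$ has sparsity at most $k$, so $m(\varphi\Fcal)\le\mu(\chi,k)$. Lemma~\ref{lem:known} and $\mu(\chi,1)\le\mu(\chi,2)$ complete the proof.
\end{proof}

\begin{remark}
No estimate in terms of $k\ge2$ and $\chi\ge k$ alone improves the orders in (i). The family of all $k$-sparse patterns on $\chi$ coordinates attains the upper bound. For the lower bound, take all $2$-sparse patterns on $\chi$ coordinates and one positive pattern on $k$ further coordinates. A block diagonal matrix with $\mu(\chi,2)+k$ rows recovers this family.
\end{remark}

\subsubsection{Comparison with Related Results}

Nonnegative patterns have $\chi=1$, and unrestricted patterns with $k\ge2$ have $\chi=N$. Theorem~\ref{thm:law} thus connects the bounds of \cite{DT} and \cite{FPRU,LN}. Its ingredients have classical origins. Volume bounds for points at mutual distance two go back to Danzer and Gr\"unbaum \cite{DG}, and they are applied to centrally symmetric polytopes in \cite{BN,LN}. The squared factor in $p$ is the usual certificate for the moment curve \cite{DT}. Barvinok, Lee and Novik \cite{BLN} replace vertices by clusters on a curve to obtain symmetric polytopes with many faces. These works count faces or require all small faces, whereas here the required faces are prescribed arbitrarily. Chromatic numbers also govern the estimation of sparse Jacobians \cite{CM} and zero-error coding with side information \cite{Wits}, but there the decoder is given the support or the side information.

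%-------------------------------------------------------------
\section{Applications to Constrained and Structured $\ell_1$ Minimization}\label{sect:applications}

\subsection{Linear Inequality Constraints}\label{sect:constraints}

Let $\Pcal=\{x\,|\,x_\Jcal\ge0,\ Cx\ge d\}$ for an index set $\Jcal$, and let $\Fcal$ be a family of sparsity $k$ whose members satisfy $s_\Jcal\ge0$. Let $m_\Pcal(\Fcal)$ be the least number of rows of a matrix for which every $x^*\in\Pcal$ with $\sgn(x^*)\in\Fcal$ is the unique minimizer of (\ref{eqn:BP}). Put $\Fcal^\circ:=\{s_{\Jcal^c}\,|\,s\in\Fcal\}$.

\begin{proposition}\label{prop:constraints}
We have $m_\Pcal(\Fcal)\le m(\Fcal^\circ)+2k+1$. If each $s\in\Fcal$ is the sign vector of some $x^*$ with $Cx^*>d$, then also $m_\Pcal(\Fcal)\ge m(\Fcal^\circ)$.
\end{proposition}

\begin{proof}
For the upper bound, measure $x_{\Jcal^c}$ by a matrix that recovers $\Fcal^\circ$, and add the measurements $\sum_{j\in\Jcal}j^{\,l}x_j$ for $l=0,\ldots,2k$. The last step in the proof of Proposition~\ref{prop:upper}, with $q=1$, shows that every feasible $z$ has $z_\Jcal=x^*_\Jcal$. The first block then gives uniqueness.

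For the lower bound, let $A$ attain $m_\Pcal(\Fcal)$, and let $s$ and $x^*$ be as assumed. If $0\ne h\in N(A)$ and $h_\Jcal=0$, then $x^*+th$ is feasible for small $t>0$. Hence $h$ satisfies the inequality in (\ref{eqn:unique}). This says that $A_{\bullet\Jcal^c}$ recovers $s_{\Jcal^c}$.
\end{proof}

Under this assumption, the chromatic law therefore applies to the conflict graph on the coordinates outside $\Jcal$. The following example, whose constraint set is the polar of the monotone cone, shows that the assumption cannot be dropped.

\begin{example}
Let $\Pcal$ consist of the vectors with nonnegative partial sums and total sum zero, and let $\Fcal=\{e_i-e_j\,|\,i<j\}$. Then $\chi(\Fcal)=N$, so $m(\Fcal)=(1+o(1))\log_2N$. Nevertheless, the three measurements $\sum_jj^{\,l}x_j$, $l=1,2,3$, suffice on $\Pcal$.

Indeed, let $x^*=\alpha(e_i-e_j)$ with $\alpha>0$, and let $f$ be a cubic with $f'(t)=(t-i)(t-j)$. Over all $a<b$, the difference $f(a)-f(b)$ attains its maximum $\Delta>0$ only at $(a,b)=(i,j)$. Given a feasible $z$, match each negative entry with earlier positive mass. This gives $z=\sum_{a<b}\lambda_{ab}(e_a-e_b)$ with $\lambda_{ab}\ge0$ and $2\sum\lambda_{ab}=\|z\|_1$. Then $\alpha\Delta=\sum_af(a)z_a\le\Delta\|z\|_1/2$, with equality only for $z=x^*$.
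\end{example}

\subsection{Sharp Bounds for All Sparsity Levels}

For a graph $G$ on $\{1,\ldots,N\}$ and $2\le k\le N$, let $\Fcal_k(G)$ consist of all patterns with at most $k$ nonzero entries in which any two entries of opposite signs are adjacent in $G$.

\begin{corollary}\label{coro:graph}
We have $\max\{k,\mu(\omega(G),k)\}\le m(\Fcal_k(G))\le\mu(\chi(G),k)+3k$. In particular, if $\chi(G)=\omega(G)=M$, then $m(\Fcal_k(G))\asymp k\log(e+M/k)$.
\end{corollary}

\begin{proof}
The conflict graph is $G$, so Theorem~\ref{thm:law} gives the upper bound and the bound $k$. The family contains every $k$-sparse pattern supported in a largest clique. Deleting the other columns gives the remaining lower bound. The last claim follows from Lemma~\ref{lem:known}.
\end{proof}

\begin{example}
Consider at most $k$ spikes on the grid $\{0,1/n,\ldots,(n-1)/n\}^d$, where $2\le k\le n^d$. Suppose spikes of opposite signs are at $\ell_\infty$-distance at least $1/L$, where $L$ divides $n$. Spikes of the same sign may be arbitrarily close. The half-open cubes of side $1/L$ give a proper coloring, and their lower corners form a clique. Thus $\chi=\omega=L^d$, and the least number of measurements is of order $k\log(e+L^d/k)$, however fine the grid.
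\end{example}

\begin{example}
Divide the coordinates into $M$ blocks of length $b$. Suppose at most $r$ blocks are nonzero, where $2\le r\le M$, and the nonzero entries of each block share an unknown sign. Color by blocks and apply Proposition~\ref{prop:upper}; for the converse, keep one coordinate in each block. This gives
\[
 \max\{rb,\mu(M,r)\}\le m(\Fcal)\le\mu(M,r)+3rb .
\]
So BP attains the rate $rb+r\log(eM/r)$ of model-based recovery \cite{BCDH} on this family, and this order is optimal for BP.
\end{example}

\begin{remark}
The results carry over to the objective $\|Ex\|_1$ when $E\in\R^{q\times N}$ has full row rank, as for one-dimensional total variation. Let a nonempty family $\Fcal$ prescribe $\sgn(Ex^*)$, and use the coordinates $(u,w)$ with $u\in N(E)$ and $w=Ex$. Uniqueness forces $A$ to be injective on $N(E)$, so row operations bring it to the form $\left[\begin{smallmatrix}I&*\\0&B\end{smallmatrix}\right]$. The problem is then BP in $w$ with the matrix $B$. Hence the least number of rows is exactly $N-q+m(\Fcal)$.
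\end{remark}

%-------------------------------------------------------------
\section{Hardness of Measurement Design}\label{sect:design}

We use two results on graph coloring.
\begin{itemize}
\item[(C1)] For each fixed $K\ge4$, it is NP-hard to distinguish $\chi(G)\le K$ from $\chi(G)\ge\binom K{\lfloor K/2\rfloor}$ \cite{KOWZ}.
\item[(C2)] For each $\gamma>0$, the chromatic number of an $N$-vertex graph cannot be approximated in polynomial time within the factor $N/2^{(\log N)^{3/4+\gamma}}$, unless NP has randomized quasi-polynomial time algorithms \cite{KP}.
\end{itemize}

\begin{theorem}\label{thm:design}
Let the input be an explicit list $\Fcal$ of $2$-sparse patterns in $\{-1,0,1\}^N$.
\begin{itemize}
\item[(i)] For each fixed $m\ge13$, it is NP-hard to distinguish $m(\Fcal)\le m$ from $m(\Fcal)>2^{m-9}$. In particular, $m(\Fcal)$ is NP-hard to approximate within any constant factor.
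\item[(ii)] For each $\gamma\in(0,1/4)$, no polynomial time algorithm approximates $m(\Fcal)$ within the factor $(\log N)^{1/4-\gamma}$, unless NP has randomized quasi-polynomial time algorithms.
\end{itemize}
\end{theorem}

\begin{proof}
Given a graph $G$ with at least one edge, let $\Fcal$ consist of the patterns $e_i-e_j$ for the edges $\{i,j\}$. Then $G(\Fcal)=G$, and Theorem~\ref{thm:law} gives
\[
 \log_3\chi(G)\le m(\Fcal)\le\lceil\log_2\chi(G)\rceil+8 .
\]
For (i), apply (C1) with $K=2^{m-8}\ge32$. In the first case, $m(\Fcal)\le m$. In the second case, $\chi(G)\ge2^K/(K+1)>3^{K/2}$, so $m(\Fcal)>K/2$.

For (ii), suppose an algorithm returns $\widetilde m$ with $m(\Fcal)\le\widetilde m\le(\log N)^{1/4-\gamma}m(\Fcal)$. If $3^{\widetilde m}\le\sqrt N$, then $\chi(G)\le\sqrt N$, and we output $\sqrt N$. Otherwise $\chi(G)\ge2^{m(\Fcal)-9}\ge2^{(\log N)^{3/4+\gamma/2}}$ for large $N$, and we output $N$. This approximates $\chi(G)$ within a factor excluded by (C2).
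\end{proof}

For comparison, Lemma~\ref{lem:known} gives the factor $O(\log N)$ for these inputs by ignoring $\Fcal$.

%-------------------------------------------------------------
\section{Hardness of Verifying Uniform Solution Uniqueness}\label{sect:verify}

Let $k(A)$ be the largest $k$ such that $A$ recovers every pattern with at most $k$ nonzero entries. The matrix $A$ has the \emph{null space property} $\mathrm{NSP}(k,\rho)$ if
\[
 \|h_\Scal\|_1\le\rho\,\|h_{\Scal^c}\|_1\qquad\text{for all }h\in N(A)\text{ and all }|\Scal|\le k .
\]
For $\rho<1$, this implies $k(A)\ge\lfloor k\rfloor$ by (\ref{eqn:unique}).

\begin{theorem}\label{thm:verify}
For each $\rho\in(0,1)$ there is $c=c(\rho)>0$ such that, for each $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases for an integer matrix $A$ with $m$ rows:
\begin{itemize}
\item[(a)] $A$ has the property $\mathrm{NSP}(cm,\rho)$;
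\item[(b)] there exist $0\ne h\in N(A)$ and $\Scal$ with $|\Scal|\le m^\varepsilon$ such that $\|h_{\Scal^c}\|_1\le\rho\,\|h_\Scal\|_1$.
\end{itemize}
Consequently, $k(A)$ is NP-hard to approximate within the factor $m^{1-\varepsilon}$ for each fixed $\varepsilon\in(0,1)$.
\end{theorem}

In the proof, each null vector consists of a short block and a long, evenly spread block. Whether the short block can outweigh the long one is a question about an operator norm. We encode a maximum cut in this norm and enlarge the gap by tensor powers.

\subsection{Two Lemmas on Subspaces of $L_1$}

For a finite set $\Omega$, let $\|\cdot\|_{L_p}$ denote the $L_p$-norm on $\R^\Omega$ with respect to the uniform probability measure. The first lemma is a standard derandomized embedding of $\ell_2$ into $L_1$.

\begin{lemma}\label{lem:embed}
For each $\delta>0$ there are an integer $b$ and an algorithm that, given $q$, constructs in time polynomial in $q$ an integer matrix $W\in\R^{\Omega\times q}$ such that, with $a:=\sqrt{2b/\pi}$,
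\[
 \|Wu\|_{L_2}=\sqrt b\,\|u\|_2,\qquad(1-\delta)a\|u\|_2\le\|Wu\|_{L_1}\le(1+\delta)a\|u\|_2,\qquad\forall\,u\in\R^q .
\]
\end{lemma}

\begin{proof}
For fixed $b$, one can construct in polynomial time a uniform sample space $\Omega$ carrying $2b$-wise independent uniform signs $\xi_{il}$, where $1\le i\le q$ and $1\le l\le b$ \cite{ABI}. Put $W_{\omega i}:=\sum_l\xi_{il}(\omega)$. Pairwise independence gives the $L_2$ identity.

Suppose the $L_1$ estimate fails for every $b$, at some $q_b$ and some unit vector $u^b$. Let $Z_b:=b^{-1/2}\sum_{i,l}u^b_i\xi_{il}$. Its first $2b$ moments equal those of the same sum with fully independent signs. That sum has variance one and coefficients of size at most $b^{-1/2}$. By the central limit theorem and Khintchine's inequality, each of its moments tends to the corresponding standard normal moment. The method of moments shows that $Z_b$ converges in distribution to a standard normal variable. Since $\mathbb EZ_b^2=1$, we obtain $\mathbb E|Z_b|\to\sqrt{2/\pi}$, a contradiction.
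\end{proof}

For a subspace $Y\subseteq\R^\Omega$ and a linear map $T:Y\to\R^n$, define
\[
 \|T\|:=\max_{0\ne f\in Y}\frac{\|Tf\|_1}{\|f\|_{L_1}},\qquad \Lambda(Y):=\max_{0\ne f\in Y}\frac{\|f\|_{L_2}}{\|f\|_{L_1}} .
\]

\begin{lemma}\label{lem:tensor}
Let $Y_i\subseteq\R^{\Omega_i}$ and $T_i:Y_i\to\R^{n_i}$ for $i=1,2$, and regard $Y_1\otimes Y_2$ as a subspace of $\R^{\Omega_1\times\Omega_2}$. Then $\|T_1\otimes T_2\|=\|T_1\|\,\|T_2\|$ and $\Lambda(Y_1\otimes Y_2)\le\Lambda(Y_1)\Lambda(Y_2)$.
\end{lemma}

\begin{proof}
Let $f\in Y_1\otimes Y_2$ and $g:=(T_1\otimes I)f\in\R^{n_1}\otimes Y_2$. Each slice $f(\cdot,\omega_2)$ lies in $Y_1$, and each slice $g(i,\cdot)$ lies in $Y_2$. Hence
\[
 \|(T_1\otimes T_2)f\|_1\le\|T_2\|\sum_{i=1}^{n_1}\mathbb E_{\omega_2}|g(i,\omega_2)|
 =\|T_2\|\,\mathbb E_{\omega_2}\|T_1f(\cdot,\omega_2)\|_1\le\|T_2\|\,\|T_1\|\,\|f\|_{L_1}.
\]
The product of two maximizers gives equality. For the second claim, apply in turn the definition of $\Lambda(Y_2)$, Minkowski's inequality, and the definition of $\Lambda(Y_1)$:
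\[
 \|f\|_{L_2}\le\Lambda(Y_2)\Big(\mathbb E_{\omega_1}\big(\mathbb E_{\omega_2}|f|\big)^2\Big)^{1/2}
 \le\Lambda(Y_2)\,\mathbb E_{\omega_2}\big(\mathbb E_{\omega_1}f^2\big)^{1/2}\le\Lambda(Y_2)\Lambda(Y_1)\|f\|_{L_1}.\qedhere
\]
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:verify}]
Let $\mc(H)$ be the size of a maximum cut of a graph $H$. Given $H$ and a number $\kappa\ge1$, it is NP-hard to distinguish $\mc(H)\ge\kappa$ from $\mc(H)\le0.95\kappa$ \cite{Hastad}. We reduce from this problem in three steps.

{\it Step 1: an operator norm}. Let $H$ have $n$ vertices and $q$ edges. Let $D\in\R^{n\times q}$ have the column $e_i-e_j$ for each edge $\{i,j\}$. Then
\[
 \max_{\|u\|_2=1}\|Du\|_1=\max_{\sigma\in\{-1,1\}^n}\|D^T\sigma\|_2=2\sqrt{\mc(H)} .
\]
Take $W$ and $a$ from Lemma~\ref{lem:embed} with $\delta=0.004$, and put $Y:=R(W)$. Then $W$ is injective and $\Lambda(Y)\le2$. Compute a rational $\beta$ with $1.01\le2\beta\sqrt\kappa/a\le1.012$, and define $T:Y\to\R^n$ by $T(Wu):=\beta Du$. We obtain
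\[
 \mc(H)\ge\kappa\ \Rightarrow\ \|T\|\ge\frac{1.01}{1.004}>1.005,\qquad
 \mc(H)\le0.95\kappa\ \Rightarrow\ \|T\|\le\frac{1.012\sqrt{0.95}}{0.996}<0.995 .
\]

{\it Step 2: the matrix}. Fix an integer $t=t(\rho)$ with $1.005^t\ge1/\rho$ and $0.995^t\le\rho/4$. By Lemma~\ref{lem:tensor}, $\|T^{\otimes t}\|=\|T\|^t$ and $\Lambda(Y^{\otimes t})\le2^t$. Choose a polynomially bounded multiple $M$ of $|\Omega|^t$ with $M\ge2\max\{n^{t/\varepsilon},q^t\}$. For $f\in Y^{\otimes t}$, let $\widetilde f\in\R^M$ list each value $f(\omega)/M$, $\omega\in\Omega^t$, exactly $M/|\Omega|^t$ times. Then $\|\widetilde f\|_1=\|f\|_{L_1}$. Put $\eta:=(\rho/2^{t+2})^2$. For each index set $\mathcal I$ with $|\mathcal I|\le\eta M$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:spread}
 \|\widetilde f_{\mathcal I}\|_1\le\sqrt\eta\,\|f\|_{L_2}\le\frac\rho4\,\|f\|_{L_1}.
\end{equation}
By Gaussian elimination, compute an integer matrix $A$ of full row rank with
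\[
 N(A)=\big\{\,(T^{\otimes t}f,\ \widetilde f\,)\ \big|\ f\in Y^{\otimes t}\big\}\subseteq\R^{n^t}\times\R^M .
\]
This takes polynomial time, since $t$ and $\varepsilon$ are fixed. The number of rows is $m=n^t+M-q^t$. Hence $M/2\le m\le2M$ and $n^t\le m^\varepsilon$.

{\it Step 3: the two cases}. Suppose $\mc(H)\le0.95\kappa$. Let $c:=\eta/2$, which depends only on $\rho$. For $h=(T^{\otimes t}f,\widetilde f\,)$ and $|\Scal|\le cm\le\eta M$, inequality (\ref{eqn:spread}) yields
\[
 \|h_\Scal\|_1\le\Big(\frac\rho4+\frac\rho4\Big)\|f\|_{L_1},\qquad
 \|h_{\Scal^c}\|_1\ge\Big(1-\frac\rho4\Big)\|f\|_{L_1}\ge\frac12\|f\|_{L_1}.
\]
Thus (a) holds. Suppose instead $\mc(H)\ge\kappa$. Take $f$ attaining $\|T^{\otimes t}\|\ge1/\rho$, and let $\Scal$ consist of the first $n^t$ coordinates. Then (b) holds.

Finally, (a) gives $k(A)\ge\lfloor cm\rfloor$. In case (b), the vector that equals $h$ on $\Scal$ and vanishes elsewhere is not a minimizer of (\ref{eqn:BP}), so $k(A)<m^\varepsilon$. Applying the reduction with $\varepsilon/2$ proves the last assertion.
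\end{proof}

These matrices are nearly square. The next result gives the same conclusion for wide matrices, at the optimal sparsity order of Lemma~\ref{lem:known}.

\begin{corollary}
Fix $\rho,\varepsilon\in(0,1)$ and an integer $p\ge2$. There is $c'>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm distinguishes $\mathrm{NSP}\big(c'm/\log(N/m),\rho\big)$ from case (b) for $m\times N$ integer matrices with $N\ge m^p$.
\end{corollary}

\begin{proof}
Let $A_0$ be the matrix constructed above, with $m_0$ rows. Let $A_1$ be a random $m_0\times(2m_0)^p$ sign matrix. With probability at least $2/3$, $A_1$ has the null space property with constant $\rho$ and order $\Omega(m_0/\log m_0)$ \cite[Chapters 6 and 9]{FR}. The block diagonal matrix formed from $A_0$ and $A_1$ inherits (b) from $A_0$. It has $\mathrm{NSP}(k,\rho)$ whenever both blocks do, as one sees by adding the two inequalities. This is a randomized reduction from the maximum cut problem above.
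\end{proof}

\subsubsection{Comparison with Related Results}

Theorem~\ref{thm:verify} strengthens the exact hardness in \cite{TP} in both the order and the constant. Unless $\mathrm P=\mathrm{NP}$, every polynomial time sufficient condition, including those of \cite{dAEG,JN}, fails to certify the level $m^\varepsilon$ on some matrices with $k(A)=\Omega(m)$. Earlier gap results concern other properties. For the restricted isometry property, they include NP-hardness with a constant gap \cite{Weed}, and larger gaps under the planted clique and small set expansion hypotheses \cite{KZ,NW}. For the sparsest nonzero vector in a subspace, see \cite{BGLR}. Our theorem makes no claim about these two problems. Euclidean embeddings and tensor powers are used in \cite{BGGLT} to prove the hardness of matrix norms. Here the embedding also supplies the spreading estimate (\ref{eqn:spread}), which separates the two sparsity levels.

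%-------------------------------------------------------------
\section{Conclusions}\label{sect:conclusion}

For families of bounded sparsity, the number of measurements needed by basis pursuit is governed by the logarithm of a chromatic number, and this gives optimal orders for several structured families at all sparsity levels. Although uniqueness of one vector is decided by linear programming, both design and verification for a family are hard even to approximate. It remains open to find a combinatorial parameter that determines $m(\Fcal)$ up to an absolute constant when $k$ grows, and to extend the lower bound to general active constraints.

\end{document}
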